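# Recovering Robustness in Distributed Linear Control with Delays: A Dichotomy for the $H_2/H_\infty$ Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines when one distributed controller can be nearly optimal in both the $H_2$ and $H_\infty$ norms. The setting is discrete-time linear time-invariant output feedback. Both norms are taken on the same channel, and messages travel at least as fast as control actions propagate through the plant. Each norm is compared with its own optimum under the same delays. We show that a plant-independent approximation factor exists if and only if every decision is concurrent with at most one other decision. In that case, a two-step complementary design achieves a factor below $3.26$. For every other delay pattern, the worst-case factor has order $m^{1/4}$, where $m$ is the disturbance dimension. For decoupled agents with separate disturbances and absolute measurements, it has order $\omega^{1/4}$, where $\omega$ is the largest number of pairwise concurrent decisions. Finally, on an explicit family of graphs, the factor has order $N^{1/4}$ for consensus of $N$ single integrators that measure relative states and drifts.

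**Index Terms**—Distributed control, robust control, consensus, information structures, $H_2$ control, $H_\infty$ control.

## I. Introduction

A feedback system should perform well under typical noise and tolerate worst-case disturbances. These requirements are usually expressed by the $H_2$ and $H_\infty$ norms, whose minimizers differ. In a network, both must be met by agents that act on different information.

Li, Jiao and Chen [1] proposed a complementary approach to this problem, building on [2], [3]; see also [4]. A protocol is first designed for $H_2$ performance, and an inner loop driven by a residual signal then recovers robustness. They anticipate that little trade-off is needed. They also observe that the inner loop passes noise and costs some $H_2$ performance [1, Remark 5], but give no bound on this loss. The underlying question is whether a distributed controller can always come close to both optima.

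For a single controller, results of this kind are classical. Kaftal, Larson and Weiss [5] and Foias and Frazho [6] showed that Nehari-type problems have one solution within a factor $\sqrt2$ of both optima. This property, known in interpolation theory as K-closedness, has been studied for triangular matrices and operator-valued Hardy spaces [7], the bidisc [8], and band matrices [9]. The centralized full-information mixed problem is solved in [10]. For networks, quadratic invariance makes synthesis convex [11], explicit solutions exist for one norm at a time [12]–[14], and scaling limits are known for the $H_2$ norm [15]. The approximation results [5]–[9] do not settle the distributed question, since there the relevant subspace is weighted on both sides by an arbitrary plant. We know of no earlier classification of the information structures with a bounded trade-off.

In this paper, we give such a classification for discrete-time linear time-invariant (LTI) control with one disturbance channel and quadratically invariant delays. Let $d_{ij}$ be the delay from agent $j$ to agent $i$. Let $\kappa$ be the least factor within which one controller approximates both optima under these delays. Call two decisions *concurrent* if neither has access to all the information of the other. The results are as follows.

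1. If $\sum_{j\ne i}(d_{ij}+d_{ji}-1)\le1$ for every $i$, then $\kappa<3.26$ for every plant (Theorem 2).
2. For every other delay pattern, the supremum of $\kappa$ over plants with at most $m$ disturbance inputs lies between $\frac12\lfloor m/3\rfloor^{1/4}$ and $m^{1/4}+2$ (Theorems 1 and 3).
3. For decoupled agents of any dimensions, with separate disturbances and absolute measurements, the supremum lies between $\frac12\omega^{1/4}$ and $\omega^{1/4}+2$. Here $\omega$ is the largest number of pairwise concurrent decisions (Theorem 4).
4. In a discrete-time version of the relative-output consensus problem of [1], with unit link delays, $\kappa\ge N^{1/4}/4$ for explicit agents and graphs (Theorem 5).

For example, two agents that share measurements with a one-step delay have a bounded trade-off. Adding a third such agent, or one more step of delay, makes it unbounded. All the upper bounds come from a complementary design, so no other LTI architecture improves on their worst-case order.

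Section II collects preliminaries, and Section III formulates the problem. Section IV presents the design and the matching lower bounds. Section V treats consensus, and Section VI concludes the paper.

## II. Mathematical Preliminaries

### A. Notations

All transfer matrices are real rational functions of the unit delay $\zeta$. A matrix is *proper* if it has no pole at $0$, and belongs to $RH_\infty$ if it has no pole in $|\zeta|\le1$. The symbol $\int$ denotes the mean over the unit circle. For $F$ without poles on the circle, $\|F\|_2^2=\int\operatorname{tr}F^*F$, and $\|F\|_\infty$ is the maximum of its largest singular value there. For constant matrices, these are the Frobenius and spectral norms. Each norm of $F$ dominates the same norm of any Fourier coefficient of $F$.

We call $F$ a *contraction* if $\|F\|_\infty\le1$. Expanding the square shows that a square contraction $\Phi\in RH_\infty$ satisfies
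$$\|I-\Phi\|_2^2\le2\operatorname{tr}(I-\Phi(0)).\tag{1}$$

### B. Delay Patterns

A *delay pattern* on $N$ agents consists of numbers $d_{ij}\in\{0,1,\dots,\infty\}$ with $d_{ii}=0$ and $d_{ik}\le d_{ij}+d_{jk}$. Agents that communicate instantly in both directions are merged, so $d_{ij}+d_{ji}\ge1$ for $i\neq j$.

Let $\mathcal D$ denote the matrices $F$, partitioned by agents, for which every $\zeta^{-d_{ij}}F_{ij}$ is proper. If $d_{ij}=\infty$, this means $F_{ij}=0$. The set $\mathcal D$ is closed under sums and products. By the Cayley–Hamilton theorem, it contains $F^{-1}$ whenever $F\in\mathcal D$ and $F(0)$ is invertible.

A *decision* is a pair $(i,t)$ of an agent and an integer time. Decisions are partially ordered by
$$(j,s)\preceq(i,t)\iff t-s\ge d_{ij}.$$
Incomparable decisions are called *concurrent*. The decision $(i,t)$ is concurrent with exactly $d_{ij}+d_{ji}-1$ decisions of agent $j\ne i$. Hence
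$$c(d)=\max_i\sum_{j\ne i}(d_{ij}+d_{ji}-1)$$
is the largest number of decisions concurrent with a given one. The *width* $\omega\le N$ is the largest number of pairwise concurrent decisions.

The first lemma is a periodic form of Dilworth's theorem, closely related to [16].

**Lemma 1.** Put $\hat d_{ii}=1$ and $\hat d_{ij}=d_{ij}$ for $i\ne j$. Then $\omega=\min_\pi\sum_j\hat d_{\pi(j)j}$, where $\pi$ ranges over permutations of the agents.

*Proof.* Let $\omega'$ be the minimum, attained at $\pi$. The orbits of the bijection $(j,t)\mapsto(\pi(j),t+\hat d_{\pi(j)j})$ are chains. A cycle of $\pi$ with total delay $D$ carries $D$ orbits. Thus $\omega'$ chains cover all decisions, and $\omega\le\omega'$.

By duality for the assignment problem, there are integers $p_i,q_i$ with $p_i-q_j\le\hat d_{ij}$ and $\sum_i(p_i-q_i)=\omega'$. Each summand is at most one, so at least $\omega'$ agents have $p_i=q_i+1$. Any two such agents satisfy $q_i-q_j<d_{ij}$. Their decisions $(i,q_i)$ are therefore pairwise concurrent. ∎

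**Lemma 2.** Suppose $c(d)\le1$. There are integers $t_i$ and an ordered partition of the agents into *levels* of size one or two such that
$$d_{ij}+t_j-t_i=\begin{cases}0,&i=j,\text{ or }j\text{ is in an earlier level than }i,\\1,&\text{otherwise.}\end{cases}$$

*Proof.* Group each decision with its concurrent partner, if it has one. Decisions in different classes are comparable. No decision lies between two concurrent decisions, so the classes are totally ordered. The time shift preserves this order and moves every class upward.

Fix a class $\ell$, and let $\ell^+$ be its shift. All delays are finite, so there is a least $t_i$ for which the class of $(i,t_i)$ is not below $\ell$. The decisions in the interval $[\ell,\ell^+)$ are exactly the $(i,t_i)$. Their classes define the levels.

The decision $(i,t_i+t)$ lies in the $t$-th shift of this interval. Thus $(j,t_j)\preceq(i,t_i+t)$ holds for $t\ge1$ and fails for $t\le-1$. For $t=0$, it holds exactly when $i=j$ or $j$ is in an earlier level. By definition, it is also equivalent to $t\ge d_{ij}+t_j-t_i$. ∎

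### C. Results on Spectral Factorization

A rational matrix $H$ that is finite and positive definite on the circle can be written as $H=FF^*$ with $F,F^{-1}\in RH_\infty$ [17]. Multiplying on the right by an orthogonal matrix makes $F(0)$ lower triangular with positive diagonal. We call this $F$ the *spectral factor*. Jensen's formula gives $2\ln\det F(0)=\int\ln\det H$.

The next lemma is a version of the standard analytic cut-off used in interpolation theory; compare [8].

**Lemma 3.** Let $G$ have no poles on the circle, let $\lambda>0$, and let $\Psi$ be the spectral factor of $(I+\lambda G^*G)^{-1}$. Then $\Psi$ is a contraction, and
$$\|G\Psi\|_\infty\le\lambda^{-1/2},\qquad 2\operatorname{tr}(I-\Psi(0))\le\lambda\|G\|_2^2=\|\Psi^{-1}\|_2^2-\operatorname{tr}I .$$
In particular, for every constant $H\ge0$ there is a lower triangular contraction $\Psi$ with
$$\Psi^T(I+H)\Psi=I,\qquad2\operatorname{tr}(I-\Psi)\le\operatorname{tr}H.\tag{2}$$
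There is also an upper triangular one.

*Proof.* The identity $\Psi^*(I+\lambda G^*G)\Psi=I$ gives both $\infty$-norm bounds and the formula for $\|\Psi^{-1}\|_2$. Applying $1-x\le-\ln x$ to the diagonal of $\Psi(0)$ gives
$$2\operatorname{tr}(I-\Psi(0))\le\int\ln\det(I+\lambda G^*G)\le\lambda\|G\|_2^2 .$$
For (2), take $G=H^{1/2}$ and $\lambda=1$. Reversing the coordinates gives the upper triangular version. ∎

## III. Formulation of the Simultaneous $H_2$ and $H_\infty$ Problem

Consider the proper plant
$$z=P_{11}w+P_{12}u,\qquad y=P_{21}w+P_{22}u,\qquad w(t)\in\mathbf R^m,$$
where agent $i$ measures $y_i$ and applies $u_i$. A controller $u=Ky$ is *admissible* if $K\in\mathcal D$ and $K$ is internally stabilizing. Its closed loop from $w$ to $z$ is denoted by $T$. All plants below satisfy the following assumption.

**Assumption 1.** The plant has a realization that is stabilizable from $u$ and detectable from $y$. The matrix $P_{22}$ belongs to $\mathcal D$ and satisfies $P_{22}(0)=0$. An admissible controller exists.

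The condition $P_{22}\in\mathcal D$ says that messages travel at least as fast as control actions. The plant may be unstable, and no rank conditions are imposed. We call the plant *decoupled* if $w=(w_1,\dots,w_N)$ and $P_{21},P_{22}$ are block diagonal. The output $z$ may still couple the agents arbitrarily.

Let $\gamma_2^\star$ and $\gamma_\infty^\star$ be the infima of $\|T\|_2$ and $\|T\|_\infty$ over admissible controllers. A pair $(a,b)$ of positive numbers is *attainable* if, for all $\gamma_2>\gamma_2^\star$ and $\gamma_\infty>\gamma_\infty^\star$, some admissible controller satisfies
$$\|T\|_2<a\gamma_2,\qquad\|T\|_\infty<b\gamma_\infty .$$
The *trade-off factor* is $\kappa=\inf\{a:(a,a)\text{ is attainable}\}$.

> **Main Problem:** For each delay pattern, determine how large $\kappa$ can be, and construct controllers that achieve this order.

Both optima are taken under the given delays. Thus $\kappa$ measures the conflict between the two objectives, excluding the cost of decentralization itself.

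We say that a plant has *recovery constant* $k$ if $(1+\varepsilon,\,2+k/\varepsilon)$ is attainable for every $\varepsilon>0$. Equating the two entries gives
$$\kappa\le\tfrac12\big(3+\sqrt{1+4k}\big)\le2+\sqrt k.\tag{3}$$

**Remark 1.** The continuous-time formulation in [1] allows a noise $w_0$ and a disturbance $w$ to enter through unrelated channels. In that generality no finite factor exists, even for one agent. For $y=w_0+w$ and $z=w+u$, both separate optima vanish, whereas $\|K\|_2+\|1+K\|_\infty\ge1$. We therefore use a common channel.

## IV. A Two-step Complementary Design and Its Limits

### A. The Design

Fix a left coprime factorization $P_{22}=\tilde M^{-1}\tilde N$ over $RH_\infty$. The *residual* is
$$f=\tilde My-\tilde Nu=T_3w,\qquad T_3=\tilde MP_{21}.$$
The Youla parametrization (see [12, Sec. III]) puts the stabilizing controllers in bijection with $Q\in RH_\infty$, so that
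$$T=T_1+T_2QT_3,\qquad K(I-P_{22}K)^{-1}=(Y-MQ)\tilde M=:J(Q),$$
with fixed $T_1,T_2,T_3,Y,M\in RH_\infty$. By the closure properties of $\mathcal D$, the controller is admissible exactly when $J(Q)\in\mathcal D$.

*1) Step One:* Choose any admissible controller with $\|T\|_2<\gamma_2$. Let $Q_2$ be its parameter.

*2) Step Two:* Independently choose an admissible controller with $\|T\|_\infty<\gamma_\infty$, with parameter $Q_\infty$. Add an inner loop driven by the filtered residual $(I-\Theta)f$, giving
$$Q=Q_2+(Q_\infty-Q_2)(I-\Theta).\tag{4}$$
Call the filter $\Theta\in RH_\infty$ *compatible* if $\tilde M^{-1}\Theta\tilde M\in\mathcal D$. In that case (4) is admissible, because
$$J(Q)=J(Q_\infty)+\big(J(Q_2)-J(Q_\infty)\big)\tilde M^{-1}\Theta\tilde M .$$
If $\tilde M\in\mathcal D$, every $\Theta\in\mathcal D\cap RH_\infty$ is compatible.

The next lemma states what is required of the filter. Put $T_3^\eta=[\,T_3\ \ \eta I\,]$ for $\eta>0$, and $T_3^0=T_3$.

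**Lemma 4.** Suppose that the following holds either for $\eta=0$ or for all $\eta>0$. There is a factorization $T_3^\eta=T_oV$, with $VV^*=I$ on the circle, such that every $G$ of matching size without poles on the circle and every $\lambda>0$ admit a contraction $\Phi$ and a compatible $\Theta$ with
$$\Theta T_o=T_o\Phi,\qquad\|G\Phi\|_\infty\le\lambda^{-1/2},\qquad\|I-\Phi\|_2^2\le k^2\lambda\|G\|_2^2.\tag{5}$$
Then the plant has recovery constant $k$.

*Proof.* Let $X,X_2,X_\infty$ be the values of $T_1+T_2QT_3^\eta$ at (4), $Q_2$ and $Q_\infty$, with $T_1$ padded by zero columns. Take $\eta$ small enough that $\|X_2\|_2<\gamma_2$ and $\|X_\infty\|_\infty<\gamma_\infty$. The actual closed loop is a submatrix of $X$, so it suffices to bound $X$.

Apply (5) with $G=X_2V^*$. Since $T_3^\eta V^*=T_o$, we have $X=X_\infty+(X_2-X_\infty)V^*\Phi V$. Also $(X_2-X_\infty)V^*V=X_2-X_\infty$. Therefore
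$$\begin{aligned}X&=X_\infty(I-V^*\Phi V)+G\Phi V\\&=X_2(I-V^*V+V^*\Phi V)+X_\infty V^*(I-\Phi)V.\end{aligned}$$
The first line gives $\|X\|_\infty<2\gamma_\infty+\lambda^{-1/2}$. In the second line, the factor multiplying $X_2$ is an orthogonal direct sum of contractions. Hence $\|X\|_2<(1+k\sqrt\lambda\,\gamma_\infty)\gamma_2$. Choose $\sqrt\lambda=\varepsilon/(k\gamma_\infty)$. ∎

A scalar filter common to all agents already gives a general bound.

**Theorem 1.** For any delay pattern, every plant satisfying Assumption 1 has recovery constant $\sqrt m$. In particular, $\kappa\le m^{1/4}+2$.

*Proof.* Take $\eta=0$, $T_o=T_3$ and $V=I_m$. Apply Lemma 3 to the column vector formed from all entries of $G$, obtaining a scalar $\psi$. Then $\Theta=\psi I$ is compatible. By (1), $\Phi=\psi I_m$ satisfies (5) with $k^2=m$. ∎

### B. Coupled Plant Case

To remove the dependence on $m$, the filter must attenuate only selected directions of the residual. Two concurrent agents must do so without seeing each other's current residuals, which may be arbitrarily correlated. The following lemma makes this possible.

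**Lemma 5.** Let $C\in\mathbf R^{2p\times2p}$ be invertible and let $H\ge0$. There is a matrix $\Xi$ such that $C\Xi C^{-1}$ is block diagonal with two $p\times p$ blocks, and
$$\Xi^T(I+H)\Xi\le I,\qquad2\operatorname{tr}(I-\Xi)\le8\operatorname{tr}H.\tag{6}$$

*Proof.* We first put $C$ into the normal form for two subspaces [18]. The claim is unaffected by multiplying $C$ on the left by an invertible block diagonal matrix. Thus, using a singular value decomposition, we may assume that its block rows satisfy
$$C_1C_1^T=C_2C_2^T=I,\qquad C_1C_2^T=\Sigma,$$
where $\Sigma$ is diagonal with nonincreasing entries in $[0,1)$. The two matrices $(2(I\pm\Sigma))^{-1/2}(C_1\pm C_2)$ are then the block rows of an orthogonal matrix. After this orthogonal change of coordinates and another left scaling,
$$C=\begin{bmatrix}I&D\\I&-D\end{bmatrix},\qquad D=(I-\Sigma)^{1/2}(I+\Sigma)^{-1/2}=\operatorname{diag}(\delta_1,\dots,\delta_p),$$
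with $0<\delta_1\le\dots\le\delta_p$. For every $p\times p$ matrix $\Psi$,
$$C\operatorname{diag}(\Psi,D^{-1}\Psi D)\,C^{-1}=\operatorname{diag}(\Psi,\Psi).\tag{7}$$

Let $\Gamma_{kl}=\exp(-|\ln\delta_k-\ln\delta_l|)$. This is a covariance matrix of a stationary Ornstein–Uhlenbeck process, so it is positive semidefinite with unit diagonal. By Schur's theorem, the entrywise product satisfies $\|\Gamma\circ\Psi\|_\infty\le\|\Psi\|_\infty$. It also preserves the trace. Moreover,
$$\Gamma\circ\Psi=\begin{cases}D^{-1}\Psi D,&\Psi\text{ lower triangular},\\D\Psi D^{-1},&\Psi\text{ upper triangular}.\end{cases}$$

Let $H_{11},H_{22}$ be the diagonal blocks of $H$. Choose a lower triangular $\Psi_1$ from (2) for the matrix $2H_{11}$, and put $\hat\Psi_1=\Gamma\circ\Psi_1$. Choose an upper triangular $\Psi_2$ from (2) for $2\hat\Psi_1^TH_{22}\hat\Psi_1$, and put $\hat\Psi_2=\Gamma\circ\Psi_2$. Define
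$$\Xi_1=\operatorname{diag}(\Psi_1,\hat\Psi_1),\qquad\Xi_2=\operatorname{diag}(\hat\Psi_2,\Psi_2),\qquad\Xi=\Xi_1\Xi_2 .$$
Both factors are contractions of the form in (7), so $C\Xi C^{-1}$ is block diagonal.

Since $H\le2\operatorname{diag}(H_{11},H_{22})$,
$$\Xi^T(I+H)\Xi\le\Xi_2^T\operatorname{diag}\big(I,\ I+2\hat\Psi_1^TH_{22}\hat\Psi_1\big)\Xi_2\le I .$$
Finally, put $e_r=2\operatorname{tr}(I-\Xi_r)=4\operatorname{tr}(I-\Psi_r)$. By (2), $e_r\le4\operatorname{tr}H_{rr}$. By (1) and the Cauchy–Schwarz inequality,
$$2\operatorname{tr}(I-\Xi)=e_1+e_2-2\operatorname{tr}\big((I-\Xi_1)(I-\Xi_2)\big)\le(\sqrt{e_1}+\sqrt{e_2})^2\le8\operatorname{tr}H .\qquad∎$$

**Theorem 2.** If $c(d)\le1$, every plant satisfying Assumption 1 has recovery constant $\sqrt8$. In particular, $\kappa<3.26$.

*Proof.* Appending zero measurements does not change the achievable closed loops, so we may assume that all $y_i$ have the same dimension. Order the agents by the levels of Lemma 2, and put $Z=\operatorname{diag}(\zeta^{t_i}I)$. Let $\mathcal A$ be the algebra of constant matrices that are block lower triangular by levels and whose diagonal blocks are block diagonal by agents. Lemma 2 says that
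$$F\in\mathcal D\iff Z^{-1}FZ\text{ is proper and its value at }0\text{ lies in }\mathcal A.\tag{8}$$

We first arrange that $\tilde M\in\mathcal D$. Take a left coprime factorization $Z^{-1}P_{22}Z=M_0^{-1}N_0$ with $M_0(0)=I$. By (8), $\tilde M=ZM_0Z^{-1}$ belongs to $\mathcal D$, and hence so does $\tilde N=\tilde MP_{22}=ZN_0Z^{-1}$. Both are therefore in $RH_\infty$. The matrix $[\tilde M\ \tilde N]$ has full row rank for $0<|\zeta|\le1$. It also has full row rank at $0$, since $\det\tilde M=\det M_0$. Thus these factors are coprime.

Fix $\eta>0$. Let $F$ be the spectral factor of $Z^{-1}T_3^\eta(T_3^\eta)^*Z$, and put
$$T_o=ZF,\qquad V=T_o^{-1}T_3^\eta .$$
Then $VV^*=I$. Denote the diagonal block of $F(0)$ at level $\ell$ by $C_\ell$.

Given $G$ and $\lambda$, take $\Psi$ from Lemma 3. Let $\Delta=\operatorname{diag}(\Delta_\ell)$ be the block diagonal part of $\Psi(0)$ by levels. Each $\Delta_\ell$ is an invertible contraction, so
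$$H_\ell=\Delta_\ell^{-T}\Delta_\ell^{-1}-I\ge0 .$$
As $\Psi(0)$ is triangular, $\Delta^{-1}$ is the block diagonal part of $\Psi^{-1}(0)$. Hence
$$\sum_\ell\operatorname{tr}H_\ell\le\|\Psi^{-1}\|_2^2-\operatorname{tr}I=\lambda\|G\|_2^2.\tag{9}$$

At a level with two agents, choose $\Xi_\ell$ by Lemma 5 for $(C_\ell,H_\ell)$. At a level with one agent, choose it by (2) for $H_\ell$. In both cases (6) holds. Define
$$\Phi=\Psi\operatorname{diag}(\Delta_\ell^{-1}\Xi_\ell),\qquad\Theta=T_o\Phi T_o^{-1}.$$
By (6), each $\Delta_\ell^{-1}\Xi_\ell$ is a contraction. Thus $\Phi$ is a contraction and $\|G\Phi\|_\infty\le\lambda^{-1/2}$. The matrix $\Phi(0)$ is block lower triangular with diagonal blocks $\Xi_\ell$. By (1), (6) and (9),
$$\|I-\Phi\|_2^2\le8\lambda\|G\|_2^2 .$$

Finally, $Z^{-1}\Theta Z=F\Phi F^{-1}\in RH_\infty$. Its value at $0$ is block lower triangular with diagonal blocks $C_\ell\Xi_\ell C_\ell^{-1}$, and so lies in $\mathcal A$. By (8), $\Theta\in\mathcal D\cap RH_\infty$. Lemma 4 and (3) complete the proof. ∎

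**Remark 2.** When $c(d)\le1$, the $H_\infty$ factor can also be brought arbitrarily close to one. For $0<\rho<1$, replace $\Phi$ by $\Phi_\rho=(1-\rho)\Phi(I-\rho\Phi)^{-1}$. The resulting filter is compatible because $\mathcal A$ is an algebra. By von Neumann's inequality, $\Phi_\rho$ is a contraction and $\|I-\Phi_\rho\|_\infty\le2/(1+\rho)$. Also $\|G\Phi_\rho\|_\infty\le\|G\Phi\|_\infty$ and $\|I-\Phi_\rho\|_2\le\|I-\Phi\|_2/(1-\rho)$. The proof of Lemma 4 then attains
$$\Big(1+\frac{\varepsilon}{1-\rho},\ \ \frac2{1+\rho}+\frac{\sqrt8}{\varepsilon}\Big).$$
Thus either norm can be made almost optimal at a plant-independent price in the other.

The following theorem shows that the condition $c(d)\le1$ is necessary.

**Theorem 3.** Suppose $c(d)\ge2$. Let $n\ge1$ be an integer, and let $a,b>0$ satisfy $ab<\sqrt n/4$. There is a finite impulse response plant with $m=3n$ and $P_{22}=0$ for which $(a,b)$ is not attainable.

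*Proof.* Choose distinct decisions $\alpha_\nu=(i_\nu,t_\nu)$, $\nu=0,1,2$, such that $\alpha_0$ is concurrent with both others. Label them so that $\alpha_2\not\preceq\alpha_1$. Shift time and choose $L$ so that $0\le t_\nu\le L$. Give agent $i_\nu$ a measurement $y^\nu$ and an input $u^\nu$, with
$$y^\nu=\zeta^{t_\nu}C_\nu w,\qquad z=\zeta^LAw+\sum_\nu\zeta^{L-t_\nu}B_\nu u^\nu.\tag{10}$$
If $i_1=i_2$, that agent has both pairs. The remaining agents have zero measurements and ineffective inputs. For every admissible controller, the coefficient of $\zeta^L$ in $T$ has the form
$$\Omega=A+\sum_{\alpha_\nu\preceq\alpha_\mu}B_\mu K_{\mu\nu}C_\nu\tag{11}$$
with constant matrices $K_{\mu\nu}$. Conversely, static laws $u^\nu=K_{\nu\nu}y^\nu$ are admissible and give $T=\zeta^L\Omega$.

*The plant.* Choose $R>1$ so large that, with $\sigma=1+1/R$,
$$4ab\sigma^2(n^{-1/2}+R^{-1})<1.\tag{12}$$
Put $s=2b\sigma$, $e=\mathbf 1/\sqrt n$ and $\Lambda=\operatorname{diag}(R^2,R^4,\dots,R^{2n})$. Partition $w$ into three blocks of size $n$, and $z$ into blocks of sizes $n,n+1,n$. For a large $\theta$, set
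$$B_0=\begin{bmatrix}\theta^{-1}R^{-1}\Lambda\\[2pt]\begin{bmatrix}I\\se^T\end{bmatrix}\\[6pt]\theta R^{-1}\Lambda^{-1}\end{bmatrix},\qquad C_0=\begin{bmatrix}\theta\Lambda^{-1}&I&\theta^{-1}\Lambda\end{bmatrix}.$$
Let $C_1$ select the first block of $w$, and let $C_2$ select the first two. Let $B_1$ and $B_2$ be the inclusions of the second and third blocks of $z$. Let $A$ vanish except for its $(2,2)$ block, which is $\left[\begin{smallmatrix}0\\-se^T\end{smallmatrix}\right]$.

Write $X=K_{00}$. The only other gains that can occur in (11) are $K_{11},K_{21},K_{22}$. They affect only the blocks strictly below the diagonal, and $K_{11},K_{22}$ can set those blocks arbitrarily. The diagonal blocks of $\Omega$ are therefore
$$R^{-1}\Lambda X\Lambda^{-1},\qquad\begin{bmatrix}X\\se^T(X-I)\end{bmatrix},\qquad R^{-1}\Lambda^{-1}X\Lambda.\tag{13}$$

*The separate optima.* The zero controller gives $\gamma_2^\star\le s<\sigma s$. Next, take $X=I$ and cancel the blocks below the diagonal. The blocks in (13) are then contractions, and those above the diagonal are $O(1/\theta)$. Fix $\theta$ so large that this gives $\gamma_\infty^\star<\sigma$.

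*The conflict.* If $(a,b)$ were attainable, some matrix (11) would satisfy
$$\|\Omega\|_2<a\sigma s,\qquad\|\Omega\|_\infty<b\sigma=s/2.\tag{14}$$
The middle block of (13) then gives $e^TXe>1/2$.

An off-diagonal entry $X_{kl}$ appears in the outer blocks of (13) with weights $R^{2(k-l)-1}$ and $R^{2(l-k)-1}$. One of these is at least $R$. The off-diagonal part of $X$ thus has Frobenius norm at most $\|\Omega\|_2/R$. Consequently,
$$e^TXe\le\frac{\operatorname{tr}X}{n}+\frac{\|\Omega\|_2}{R}\le(n^{-1/2}+R^{-1})\|\Omega\|_2<\frac12$$
by (12). This is a contradiction. ∎

Theorems 1–3 give the classification.

**Corollary 1.** Fix a delay pattern. Let $\kappa_m$ be the supremum of $\kappa$ over plants that satisfy Assumption 1 and have at most $m$ disturbance inputs. If $c(d)\le1$, then $\kappa_m<3.26$ for all $m$. Otherwise,
$$\tfrac12\lfloor m/3\rfloor^{1/4}\le\kappa_m\le m^{1/4}+2 .$$

**Remark 3.** The bounded class contains networks of every size. Up to retiming, their agents act singly or in pairs in a repeating sequence, each knowing all earlier measurements. The unbounded class contains three-agent one-step delayed sharing. It also contains every two-agent pattern with round-trip delay at least three, including one-way communication as in [13]. Orders in which each element is incomparable with at most one other are called semichains. They also arise in the unitary classification of systems of subspaces [19].

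**Remark 4.** The plant in Theorem 3 is badly conditioned, but its singularity is inessential. Adding a small control penalty and small sensor noise preserves the strict upper bounds on the two optima, and leaves $\Omega$ as a submatrix of a closed-loop coefficient.

**Remark 5.** Theorem 3 also holds for nonlinear time-varying controllers if robustness means *incremental* $\ell_2$ gain. Suppose such a controller respects the delays and gives incremental gain $\beta<b\sigma$. Suppose also that, under standard Gaussian white noise, its inputs have finite variance and its average cost is below $(a\sigma s)^2$. Choose $t$ with $\mathbf E|z(t+L)|^2<(a\sigma s)^2$, and put
$$\Omega=\mathbf E\{z(t+L)w(t)^T\}.$$
The input $u^\mu(t+t_\mu)$ depends on $w(t)$ only through the $C_\nu w(t)$ with $\alpha_\nu\preceq\alpha_\mu$. Gaussian regression therefore puts $\Omega$ in the form (11), and Bessel's inequality gives $\|\Omega\|_2<a\sigma s$.

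For unit vectors $p,v$, condition on all noise coordinates orthogonal to $g=v^Tw(t)$. Then $p^Tz(t+L)=h(g)$ with $h$ $\beta$-Lipschitz. For an independent copy $g'$,
$$\mathbf E\{h(g)g\}=\tfrac12\mathbf E\{(h(g)-h(g'))(g-g')\}\le\beta .$$
Hence $\|\Omega\|_\infty\le\beta$, and (14) again gives a contradiction. We make no such claim for the non-incremental gain, for which nonlinear designs can help [20].

### C. Decoupled Agent Case

For decoupled agents, as in the absolute output case of [1], the width takes the place of the disturbance dimension.

**Theorem 4.** Fix a delay pattern of width $\omega$. Every decoupled plant satisfying Assumption 1 has recovery constant $\sqrt\omega$, whatever the dimensions of the agents. Conversely, if $ab<\sqrt\omega/4$, then $(a,b)$ is not attainable for some decoupled plant. Hence, over decoupled plants,
$$\tfrac12\omega^{1/4}\le\sup\kappa\le\omega^{1/4}+2 .$$

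*Proof.* Choose $\tilde M$ block diagonal. For $\eta>0$, the spectral factor $T_o$ of $T_3^\eta(T_3^\eta)^*$ is block diagonal as well. Put $V=T_o^{-1}T_3^\eta$. Every $\Phi\in\mathcal D\cap RH_\infty$ now gives a compatible $\Theta=T_o\Phi T_o^{-1}$.

Take an optimal permutation in Lemma 1. We construct one diagonal block of $\Phi$ for each of its cycles $\mathcal C=(i_1,\dots,i_h)$. With $i_{h+1}=i_1$, put
$$\tau_1=0,\qquad\tau_{r+1}=\tau_r+\hat d_{i_{r+1}i_r},\qquad D=\tau_{h+1},\qquad Z=\operatorname{diag}(\zeta^{\tau_1}I,\dots,\zeta^{\tau_h}I).$$
Let $G_{\mathcal C}$ consist of the columns of $G$ belonging to this cycle. Split it by time modulo $D$:
$$G_{\mathcal C}Z=\sum_{l=0}^{D-1}\zeta^lG_l(\zeta^D).$$
Let $\hat G$ be the vertical stack of the $G_l$, so that $\|\hat G\|_2=\|G_{\mathcal C}\|_2$. Apply Lemma 3 to $\hat G$ with parameter $\lambda\omega$, obtaining $\Psi$, and set
$$\Phi_{\mathcal C}=Z\Psi(\zeta^D)Z^{-1}.$$

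The triangle inequality gives $d_{i_ri_s}\le\tau_r-\tau_s$ for $r\ge s$, and $d_{i_ri_s}\le D+\tau_r-\tau_s$ for $r<s$. Since $\Psi(0)$ is lower triangular, $\Phi_{\mathcal C}$ is a stable contraction that respects the delays. By Lemma 3 and the Cauchy–Schwarz inequality,
$$\|G_{\mathcal C}\Phi_{\mathcal C}\|_\infty^2\le\frac{D}{\lambda\omega},\qquad\|I-\Phi_{\mathcal C}\|_2^2\le\lambda\omega\|G_{\mathcal C}\|_2^2 .$$
The numbers $D$ sum to $\omega$ over the cycles. Summing both estimates gives (5) with $k^2=\omega$.

For the converse, use (10) with $n=\omega$ pairwise concurrent decisions, which belong to distinct agents. Take $R,\sigma,s,e$ as in Theorem 3. Let $C_\nu$ be the $\nu$-th row of $I_n$, let $B_\nu$ be the $\nu$-th column of $\left[\begin{smallmatrix}I\\se^T\end{smallmatrix}\right]$, and let $A=\left[\begin{smallmatrix}0\\-se^T\end{smallmatrix}\right]$. This plant is decoupled, and $\Omega$ is the middle block of (13) with $X$ diagonal. The choices $X=0$ and $X=I$ give $\gamma_2^\star\le s$ and $\gamma_\infty^\star\le1$. Attainability would imply (14), which is impossible by the same calculation. ∎

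## V. A Consensus Example

Consider the discrete-time, single-channel version of the network in [1]:
$$x_i(t+1)=Ax_i(t)+B_1w_i(t)+B_2u_i(t),\qquad y_i=C_2x_i+D_1w_i,\qquad z=(\mathcal M\otimes C_1)x .$$
Here $\mathcal M=I-\mathbf 1\mathbf 1^T/N$, $w_i(t)\in\mathbf R^{m_0}$, and the agents are stabilizable and detectable. On a connected undirected graph, agent $i$ measures $y_i-y_j$ for each neighbor $j$. Messages take one step per edge, so $d$ is the graph distance.

We take the disagreement dynamics as the plant, so admissible protocols achieve consensus. An input affects only the measurements of its agent and that agent's neighbors, after at least one step. Thus $P_{22}\in\mathcal D$. Whenever an admissible protocol exists, Theorem 1 gives $\kappa\le(m_0N)^{1/4}+2$.

This order in $N$ is reached by single integrators with measured drift:
$$x_i(t+1)=x_i(t)+w_i(t)+u_i(t),\qquad y_i=(x_i,w_i),\qquad z=\mathcal Mx.\tag{15}$$

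**Theorem 5.** Let $q$ be a prime power and $N=2(q^2+q+1)$. There is a connected regular graph on $N$ nodes on which the network (15), with relative measurements and unit link delays, satisfies
$$\tfrac14N^{1/4}\le\kappa\le N^{1/4}+2 .$$

*Proof.* The nodes are the points and lines of a projective plane of order $q$. Join any two points, any two lines, and each incident point–line pair. This graph is regular and has diameter two.

Let $S$ be the incidence matrix. Its row and column sums are $q+1$, and $SS^T=qI+\mathbf 1\mathbf 1^T$. Put $e=\mathbf 1/\sqrt N$, and let $v$ equal $1/\sqrt N$ on points and $-1/\sqrt N$ on lines. Then
$$\begin{bmatrix}0&S\\S^T&0\end{bmatrix}=(q+1)(ee^T-vv^T)+E,$$
where $E$ is symmetric, $Ee=Ev=0$, $\|E\|_\infty=\sqrt q$ and $\|E\|_2^2=2q^2(q+1)$.

*The separate optima.* Call a matrix $W$ *local* if $W\mathbf 1=\mathbf 1$ and its off-diagonal entries vanish outside the edges. For a symmetric local $W$, use the protocol
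$$u(t)=(W-I)w(t)-\mathcal MWw(t-1)-\tfrac14r(t-1),\qquad r(t)=\mathcal Mx(t)-\mathcal MWw(t-1).$$
The first term uses each agent's own relative measurements. The other terms are available because, with diameter two, every agent knows all pairwise output differences after one step. Substitution gives $r(t+1)=r(t)-\frac14r(t-1)$, which is stable. Hence the protocol is admissible, and $T=\zeta\mathcal MW$.

The matrices
$$W_2=ee^T+vv^T,\qquad W_\infty=\frac12W_2+\frac1{2(q+1)}\begin{bmatrix}0&S\\S^T&0\end{bmatrix}$$
are symmetric and local. They satisfy $\mathcal MW_2=vv^T$ and $\mathcal MW_\infty=E/(2(q+1))$. Therefore
$$\gamma_2^\star\le1,\qquad\gamma_\infty^\star\le\frac1{2\sqrt q}.\tag{16}$$

*The conflict.* For any admissible protocol, the instantaneous response of $u_i$ uses only the differences $w_i-w_j$ with neighbors. Thus the coefficient of $\zeta$ in $T$ is $X=\mathcal MW$ for some local $W$, not necessarily symmetric.

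The complementary graph has adjacency matrix $q^2(ee^T-vv^T)-E$, whose trace inner product with $W$ is zero. Since $e^TWe=1$, $v^T\mathcal M=v^T$ and $E\mathcal M=E$, we obtain
$$1=v^TXv+q^{-2}\operatorname{tr}(EX)\le\|T\|_\infty+\sqrt{3/q}\,\|T\|_2,$$
where we used $q\ge2$. Together with (16), this gives $\kappa\ge\sqrt q/(\frac12+\sqrt3)$. As $N\le\frac72q^2$, the lower bound follows. The upper bound is Theorem 1. ∎

**Remark 6.** The graph consists of two well-connected communities joined by comparatively few links. Averaging within each community suppresses independent noise but cannot reject a disturbance that drives the communities apart. Rejecting that disturbance requires large weights on the links between them, and those weights pass noise. Theorem 5 shows that no LTI inner loop, of any order, removes this conflict.

## VI. Conclusions

For discrete-time LTI control with one disturbance channel and quadratically invariant delays, robustness can be recovered at a plant-independent price exactly when each decision is concurrent with at most one other. Otherwise, the worst-case price grows as the fourth root of the disturbance dimension. For decoupled agents it grows as the fourth root of the width, and for relative-output consensus it can grow as the fourth root of the network size. In each case, a residual-driven complementary design attains the optimal worst-case order.

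We do not claim that the constant $3.26$ is sharp. Determining the best constant, and identifying the graph families on which relative-output consensus has a bounded trade-off, are left for future work.
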